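# How Long to Cool Down: Optimizer Normalization and the Data Spectrum Produce an Interior Optimal Cooldown Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmup–stable–decay (WSD) schedules typically spend about a fifth of training on cooldown. Existing theory, once the peak rate is tuned, recommends either the whole run or a vanishing share of it. Singh, Mishra and Raut suggested that stationary models cannot give anything in between. We prove that a standard one does.

In Gaussian linear regression with label noise and feature variances $\lambda_j\sim j^{-q}$, $1<q<2$, the jointly tuned cooldown fraction of Adam, RMSProp, Lion and signSGD converges to an explicit constant strictly between $0$ and $1$. The constant depends only on $q$, and equals $1/5$ at $q=4/3$. On the same problem, SGD's optimal fraction tends to $0$ or $1$, apart from one boundary case. The result follows from an asymptotically exact loss law for the discrete algorithms, including their momentum and second-moment memory. The law comes with a lower bound for every bounded schedule, which also identifies the best schedule overall: the concave decay $(1-t/T)^{q-1}$.

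## 1 Introduction

A WSD schedule keeps the learning rate at its peak and lowers it to zero over a final fraction of training (Hu et al. 2024). Fractions of roughly $0.2$–$0.35$ work well in pretraining (Hägele et al. 2024; Singh, Mishra and Raut 2026). It has been unclear whether such a fraction can be optimal, or is only convenient.

The analyses we know of land on an endpoint. With a tuned peak, convex worst-case bounds favor decay over the whole run (Schaipp et al. 2025). So do exact asymptotics for SGD on least squares (Colomban, Bach and Schaipp 2026). On hard power-law tasks, SGD sits at its stability limit and the optimal fraction tends to zero (Li et al. 2026; Bordelon and Mori 2026).

Singh, Mishra and Raut (2026) showed that normalizing the update can change *whether* cooldown helps. They left its length open, and proposed that an interior optimum needs non-stationarity, feature learning or finite data.

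We show that normalization and a power-law spectrum suffice. The cooldown fraction affects only the leading constant of the loss, so scaling laws that hold up to constants cannot locate it. We therefore compute that constant for the algorithms themselves.

- **An exact loss law.** For SGD and a family of normalized methods that includes Adam, the rescaled final loss converges to an explicit functional of the schedule. The lower bound assumes no regularity of the schedule (Theorem 1).
- **The best schedule.** We find the optimal loss over all bounded deterministic schedules, with its constant and its limiting shape (Theorem 2).
- **An interior fraction.** For $1<q<2$, every normalized method in the family has the same interior optimum. It does not depend on the target exponent, noise level, batch size or momentum parameters (Theorem 3).

## 2 Setup and Noise Model

The objective is $f(x)=\frac12\sum_{j\ge1}\lambda_jx_j^2$. This is the excess risk of linear regression with independent Gaussian features of variances $\lambda_j>0$, with the minimizer moved to the origin. Put $w_{t,j}=\sqrt{\lambda_j}\,x_{t,j}$.

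Step $t$ draws a fresh batch of fixed size $B$, that is, independent $N(0,I_B)$ vectors $\xi_t,z_{t,1},z_{t,2},\dots$. With label noise $\sigma>0$, the residual and the minibatch gradient are
$$
r_t=\sum_jw_{t,j}z_{t,j}+\sigma\xi_t,\qquad G_{t,j}=z_{t,j}\cdot r_t,\qquad \hat g_{t,j}=\sqrt{\lambda_j}\,G_{t,j}/B .
$$
The variance of $\hat g_{t,j}$ is $[\lambda_j(\sigma^2+2f)+(\partial_jf)^2]/B$. The noise thus has additive and multiplicative parts, and its law given $x$ does not change with time. We assume the usual power laws
$$
\lambda_j\sim j^{-q},\qquad w_{0,j}^2\sim j^{-a},\qquad q,a>1,
$$
where $\sim$ means that the ratio tends to one.

**Optimizers.** SGD is $x_{t+1}=x_t-\eta_t\hat g_t$. A *normalized method* is
$$
x_{t+1,j}=x_{t,j}-\eta_tu_{t,j},\qquad u_{t,j}=\pi_t\,U(\hat g_{t,j},\hat g_{t-1,j},\dots,\hat g_{0,j},0,0,\dots),
$$
with $U$ of one of two forms.

- $U(g)=\sum_k\alpha_kg_k/(\sum_k\omega_kg_k^2)^{1/2}$, where $\alpha_k=(1-\beta_1)\beta_1^k$, $\omega_k=(1-\beta_2)\beta_2^k$ and $0\le\beta_1<\sqrt{\beta_2}<1$. The factor $\pi_t$ is either $1$ or the bias correction $(1-\beta_2^{t+1})^{1/2}/(1-\beta_1^{t+1})$. This gives Adam and RMSProp with damping $\epsilon=0$.
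- $U(g)=\operatorname{sign}(\sum_k\alpha_kg_k)$, where $\alpha_0>0$ and the $\alpha_k\ge0$ decay at least geometrically. Here $\pi_t=1$, and we set $\omega_k=0$. This gives signSGD, signSGD with momentum, and Lion.

**Schedules.** A schedule is any deterministic $\eta\in[0,\eta_{\max}]^T$, where the cap $\eta_{\max}>0$ is arbitrary but fixed. Its loss is $L_T=\mathbb E f(x_T)$. The WSD schedule with peak $\bar\eta$ and cooldown fraction $\mathrm{cf}\in[0,1]$ is
$$
\eta_t=\bar\eta\,\min\Big\{1,\Big(\frac{T-t}{\mathrm{cf}\cdot T}\Big)^{\ell}\Big\}.\tag{1}
$$
The cooldown is linear ($\ell=1$) unless stated otherwise, and $\mathrm{cf}=0$ means a constant rate. A sequence of schedules is *asymptotically optimal* in a class if its loss is $1+o(1)$ times the infimum over that class.

## 3 SGD and Normalized Methods Obey One Loss Law

Each optimizer enters through relaxation rates $\mu_j\sim j^{-p}$, a gain $\gamma$ and a noise level $\nu$:

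| | $\mu_j$ | $p$ | $\gamma$ | $\nu$ |
|---|---|---|---|---|
| SGD | $\lambda_j$ | $q$ | $1$ | $\sigma^2/B$ |
| Normalized | $\sqrt{\lambda_j}$ | $q/2$ | $\kappa/\sigma$ | $\sigma^2\tau^2/\kappa^2$ |

The constants $\kappa,\tau>0$ depend only on $U$ and $B$, and are defined in Lemma 2. For signSGD with $B=1$ they are $2/\pi$ and $1$.

Assume $p<a$, which is automatic for normalized methods when $q\le2$. Set
$$
b=\frac1p-1\in(-1,1),\qquad J=T^{1/a},\qquad S_*=J^p,\qquad \eta_*=S_*/T\to0 .
$$
For a schedule, let $S_t=\sum_{t'\ge t}\eta_{t'}$. Define its *profile* $\zeta_T(y)=\gamma\,\eta_{\lfloor yT\rfloor}/\eta_*$ for $y\in[0,1)$.

For nonnegative $\zeta\in L^2[0,1]$, write $A(y)=\int_y^1\zeta$ and
$$
F(\zeta)=\frac1{2p}\Big[\Gamma\Big(\frac{a-1}p\Big)\big(2A(0)\big)^{-(a-1)/p}+\nu\,\Gamma(1-b)\int_0^1\zeta^2\,(2A)^{b-1}dy\Big].\tag{2}
$$
The integrand is zero where $A=0$, and $F(0)=\infty$.

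**Theorem 1 (Exact loss law).** *Let $p<a$. For SGD or any normalized method, and any sequence of schedules with $T\to\infty$:*

*(i) (Compactness.) If $T^{1-1/a}L_T$ is bounded, then $\zeta_T$ is bounded in $L^2$.*

*(ii) (Lower bound.) If $\zeta_T\to\zeta$ weakly in $L^2$, then $\liminf T^{1-1/a}L_T\ge F(\zeta)$.*

*(iii) (Limit.) Suppose $\zeta_T\to\zeta\ne0$ in $L^2$, and for some $C$ and some $\theta\in[0,1)$ with $\theta>1-1/p$,*
$$
\eta_t\le C\eta_*(S_t/S_*)^\theta\quad\text{for all }t.\tag{3}
$$
*Then $T^{1-1/a}L_T\to F(\zeta)$.*

For $p<1$, uniformly bounded profiles satisfy (3) with $\theta=0$.

*Proof sketch.* The loss is carried by coordinates $j\asymp J$, where $|w_{t,j}|$ is of order $T^{-1/2}$. The restoring force on such a coordinate has the same order. Meanwhile the other coordinates change the size of the residual by up to order $\eta_*$ within the optimizer's memory. When $a<q$, this bound exceeds the restoring force.

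We change measure so that coordinate $j$ drops out of the residual. Its gradient signs are then exactly symmetric, and the effect of the other coordinates acquires a small extra factor. The result is a closed recursion for $\mathbb E w_{t,j}^2$. The technical appendix gives the complete proof.

## 4 The Best of All Schedules Is a Power Decay

The shape of a profile enters through the scale-invariant cost
$$
H(\zeta)=A(0)^{-1-b}\int_0^1\zeta^2A^{b-1}dy .
$$
With $Y=(2A(0))^{1/p}$, the bracket in (2) equals $\Gamma(\frac{a-1}p)Y^{1-a}+\frac14\nu\Gamma(1-b)HY$. If $H<\infty$, this has a unique minimizer in $Y$, and
$$
\min_{s>0}F(s\zeta)=C_{a,p}\,\big(\nu H(\zeta)\big)^{1-1/a},\qquad
C_{a,p}=\frac a{2p}\,\Gamma\Big(\frac{a-1}p\Big)^{1/a}\Big(\frac{\Gamma(1-b)}{4(a-1)}\Big)^{1-1/a}.\tag{4}
$$
So, with a tuned peak, the number of steps needed to reach a small target loss is proportional to $H$.

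**Theorem 2 (Optimal schedule).** *Let $p<a$. Over all schedules,*
$$
\inf_\eta L_T\sim C_{a,p}\,(4p^2\nu/T)^{1-1/a}.
$$
*The profiles of every asymptotically optimal sequence converge weakly to one fixed multiple of $(1-y)^{2p-1}$.*

*Proof.* Normalize $A(0)=1$. By Cauchy–Schwarz,
$$
H(\zeta)\ge\Big(\int_0^1\zeta A^{(b-1)/2}dy\Big)^2=\Big(\frac2{1+b}\Big)^2=4p^2 .
$$
Equality holds exactly when $A^{1/(2p)}$ is linear, that is, when $\zeta=2p(1-y)^{2p-1}$. Hence $F$ has a unique minimizer $\zeta^\star$.

The schedule $\eta_t=\eta_*\zeta^\star(t/T)/\gamma$ respects the cap for large $T$. It satisfies (3) with $\theta=1-1/(2p)$, so by Theorem 1(iii) it attains $F(\zeta^\star)$.

By Theorem 1(i), the profiles of an asymptotically optimal sequence are then bounded in $L^2$. By Theorem 1(ii), each weak limit point minimizes $F$, and so equals $\zeta^\star$. ∎

**Mechanism.** Noise injected when the remaining learning rates sum to $S$ survives with weight about $\sum_j\mu_j^2e^{-2\gamma\mu_jS}\asymp S^{b-1}$. Finite gradient variance requires $q>1$, so SGD always has $p>1$. It forgets noise quickly, and its best shape is convex. Normalization halves $p$. For $q<2$, noise from the whole run then matters, and the best shape $(1-y)^{q-1}$ is concave. It lies between a constant rate and full linear decay.

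## 5 The Interior Fraction and the Dissociation

**Proposition 1 (Tuned WSD).** *Let $p<a$, fix a cooldown power $\ell>\max\{0,p-1\}$, and put $d=\ell+(\ell+1)b>0$. Let $(\bar\eta_T,\mathrm{cf}_T)$ be asymptotically optimal in the family (1). Then $\bar\eta_T\asymp\eta_*$ and $\mathrm{cf}_T\to\mathrm{cf}^\star$, where:*

*(i) if $\ell\le2p-1$, then $\mathrm{cf}^\star=1$;*

*(ii) if $\ell>2p-1$, then $\mathrm{cf}^\star=(\ell+1)/(\ell+R)\in(0,1)$, with $R$ the unique root in $(1,\infty)$ of*
$$
R-1=d\int_1^Rv^{b-1}dv.\tag{5}
$$

*Proof.* Take $\zeta(y)=\min\{1,((1-y)/\mathrm{cf})^\ell\}$. Let $r=\mathrm{cf}/(\ell+1-\ell\,\mathrm{cf})$ be the share of the area $A(0)$ that lies in the cooldown. Then $1/A(0)=1+\ell r$. During the cooldown, $\zeta=(A/(rA(0)))^{\ell/(\ell+1)}$. Substituting $dA=-\zeta\,dy$ gives
$$
H(r)=(1+\ell r)\Big[\int_r^1v^{b-1}dv+\frac{\ell+1}d\,r^b\Big].\tag{6}
$$
The constant schedule has cost $H(0)=\lim_{r\downarrow0}H(r)$, which is finite only if $b>0$. Differentiating,
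$$
H'(r)=\ell\Big[\int_r^1v^{b-1}dv-\frac{r^{b-1}(1-r)}d\Big],\qquad
H''(r)=\frac{\ell\,r^{b-2}}{p\,d}\,(2p-1-\ell r).
$$
In particular $H'(1)=0$ and $H'(0+)=-\infty$.

In case (i), $H'$ increases to $0$, so $r=1$ is the unique minimizer. In case (ii), $H'$ first increases and then decreases to $0$. It has exactly one zero in $(0,1)$, and that zero is the unique minimizer. With $R=1/r$, the equation $H'=0$ becomes (5).

It remains to pass to finite $T$. The best WSD profile satisfies (3) with $\theta=\ell/(\ell+1)>1-1/p$, so Theorem 1(iii) shows that its value is attained. By Theorem 1(i), $\bar\eta_T/\eta_*$ is therefore bounded. Along any subsequence on which $(\bar\eta_T/\eta_*,\mathrm{cf}_T)$ converges, the profiles converge in $L^2$ to a WSD profile. By Theorem 1(ii), that profile is the unique best one. ∎

**Theorem 3 (Interior cooldown fraction).** *Let $1<q<2$, $a>1$, $\sigma>0$ and $B\ge1$. Let $(\bar\eta_T,\mathrm{cf}_T)$ be asymptotically optimal among WSD schedules with linear cooldown.*

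*(i) For every normalized method, $\bar\eta_T\asymp T^{q/(2a)-1}$ and*
$$
\mathrm{cf}_T\to\mathrm{cf}^\star(q)=\frac2{1+R},\qquad\text{where }R>1\text{ solves}\quad R-1=\frac{4-q}{2-q}\big(R^{2/q-1}-1\big).
$$
*The map $q\mapsto\mathrm{cf}^\star(q)$ is an increasing bijection from $(1,2)$ onto $(0,1)$, and $\mathrm{cf}^\star(4/3)=1/5$.*

*(ii) For SGD, $\mathrm{cf}_T\to1$ if $a>q$. If $a<q$ and the cap satisfies the stability condition $\eta_{\max}\sum_j\lambda_j\le1/3$, then $\mathrm{cf}_T\to0$.*

*Proof.* For (i), apply Proposition 1(ii) with $\ell=1$ and $p=q/2<1$. Here $b=2/q-1\in(0,1)$.

Equation (5) says that $1+2b$ times the average of $v^{b-1}$ over $[1,R]$ equals one. This product is continuous, strictly increasing in $b$ and strictly decreasing in $R$. For fixed $R>1$, it tends to $\log R/(R-1)<1$ as $b\downarrow0$, and to $3$ as $b\uparrow1$. So the root increases continuously from $1$ to $\infty$ with $b$.

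At $q=4/3$ the equation reads $R-1=4(\sqrt R-1)$, whence $R=9$.

For (ii) with $a>q$, apply Proposition 1(i) with $p=q$. The case $a<q$ is proved in Appendix E. ∎

*Table 1: Limiting optimal fraction for linear cooldown, with the peak tuned. The first row is rounded.*

| $q$ | $1.2$ | $4/3$ | $1.45$ | $1.5$ | $5/3$ | $1.8$ |
|---|---|---|---|---|---|---|
| Normalized, any $a$ | 0.06 | 0.20 | 0.35 | 0.42 | 0.63 | 0.79 |
| SGD, $a>q$ | 1 | 1 | 1 | 1 | 1 | 1 |
| SGD, $a<q$ | 0 | 0 | 0 | 0 | 0 | 0 |

*Remark 1 (The optimum is strict).* At $q=4/3$, formula (6) is $H=(1+r)(2-\sqrt r)$. A constant rate and full linear decay both cost $2$. A cooldown of one fifth costs $50/27$, and the best of all schedules costs $16/9$. Either endpoint thus needs 8% more steps than the interior optimum, and this gap persists as $T\to\infty$. The cap plays no part, because the optimal peak tends to zero.

*Remark 2 (Where the dissociation ends).* For $2\le q<\min\{4,2a\}$, Proposition 1 gives $\mathrm{cf}^\star=1$ for normalized methods too. The contrast with SGD also depends on the cooldown shape. A sufficiently convex cooldown, $\ell>2q-1$, gives SGD an interior optimum when $a>q$.

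## 6 Scope and What Remains Unexplained

**The model.** The proofs use Gaussian features aligned with the optimizer's coordinates, positive label noise and a fixed batch size. There is no damping or weight decay. Alignment is what lets coordinatewise normalization halve $p$. All statements are limits as $T\to\infty$, and we report no experiments.

**Pretraining.** Fractions $0.2$–$0.35$ correspond to $q$ between about $1.33$ and $1.45$. We do not claim that language models have such a spectrum. Some observed interior optima may come from a peak that was not retuned (Schaipp et al. 2025; Colomban, Bach and Schaipp 2026). Also, Hägele et al. (2024) report gains from a convex cooldown, whereas the best shape here is concave. Theorem 3 establishes that a stationary quadratic problem can have an interior optimum that survives both tuning and the long-run limit.

## 7 Related Work

Li et al. (2026) and Bordelon and Mori (2026) derive the decay exponent $2q-1$ for SGD and the vanishing cooldown fraction on hard tasks. They work with a functional scaling law and an optimal-control approximation, respectively. The variational problem in Theorem 2 is theirs, with $p$ in place of $q$.

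Colomban, Bach and Schaipp (2026) obtain exact WSD constants for SGD with discrete features and prove $\mathrm{cf}^\star=1$. Formula (6) agrees with their variance constant for $\ell=1$ and $1<p<2$. Wen et al. (2026) also prove exact limiting laws for SGD. Our SGD statements serve as the baseline for the comparison.

That sign updates act as a diagonal preconditioner is known (Xiao et al. 2024). Scaling laws for sign methods appear in Kunstner and Bach (2025) and Kim, Song and Yun (2026), and Wang et al. (2026) study signSGD through a functional scaling law. We claim no priority for the halved exponent, the rate $T^{-(1-1/a)}$, or the decay shape that a scaling-law surrogate gives for signSGD. Our contributions are the interior fraction, the exact law for methods with memory, and the matching bound over all schedules.

Theorem 1 follows the pattern of De Giorgi's $\Gamma$-convergence. The likelihood-ratio expansions are in the style of Le Cam, and conditioning on a lagged past is standard in stochastic approximation.

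## 8 Conclusion

In noisy power-law regression, the best cooldown length is set by how fast the optimizer forgets noise. Coordinatewise normalization slows that forgetting. For $1<q<2$, this moves the optimum from an endpoint to an explicit interior fraction shared by Adam, RMSProp, Lion and signSGD. Correlated features and purely multiplicative noise remain open.

---

# Technical Appendix

Appendices A–D treat normalized methods, and Appendix E treats SGD.

The positive constants $C,c,\varepsilon$ may change from line to line. They never depend on $T$, $t$ or $j$. We write $\tilde O(X)$ for a quantity bounded in absolute value by $CX\log^CT$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(T^{-m})$ for every $m$. The horizon $T$ is always large.

Let $\mathcal F_t$ be generated by the batches before step $t$, and let $s_t^2=\sigma^2+\sum_jw_{t,j}^2$. When a coordinate $j$ is fixed we drop its index, so that $w_t,\mu,G_t,u_t$ are scalars.

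## A. The Update Rule under Frozen Noise

The rule $U$ is odd and invariant under positive scaling, so we may feed it $G_t$ instead of $\hat g_t$. It is bounded; for the ratio form use Cauchy–Schwarz and $\sum\alpha_k^2/\omega_k<\infty$. The factors $\pi_t$ are positive and tend to $1$ geometrically. Since $w_{t+1}=w_t-\mu\eta_tu_t$ and $\sum_j\mu_j^2<\infty$, every trajectory satisfies
$$
|w_{t+1}-w_t|\le C\mu\eta_t,\qquad |s_{t+1}-s_t|\le C\eta_t.\tag{7}
$$

At fixed magnitudes $|g_k|$, $U$ is nondecreasing in each sign. Moreover, for every $M_1$ there are $M_2,c>0$ such that if
$$
|g_0|\ge M_2\quad\text{and}\quad\sum_{k\ge1}(\alpha_k|g_k|+\omega_kg_k^2)\le M_1,\tag{8}
$$
then flipping $g_0$ from negative to positive raises $U$ by at least $2c$. One can take $M_2=1+M_1/\alpha_0$ in both forms.

Let $I$ be the mean of $\operatorname{sign}(g_0)U$ over independent fair signs, at fixed magnitudes. Then $I\ge0$ always, and $I\ge c$ under (8). All these properties also hold for the truncation $U_n(g)=U(g_0,\dots,g_{n-1},0,\dots)$.

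For $|\delta|<1$, let $P_\delta$ be the law of $z\cdot r$, where $(z,r)$ consists of $B$ independent standard Gaussian pairs with correlation $\delta$. Equivalently, it is the law of $\chi(\delta\chi+\sqrt{1-\delta^2}\,Z)$, with independent $\chi\sim\chi_B$ and $Z\sim N(0,1)$. Given $\mathcal F_t$, the variable $G_t/s_t$ has law $P_{w_t/s_t}$. We write $\mathbb E_\delta$ for expectation over i.i.d. inputs with law $P_\delta$.

**Lemma 1 (Short memory).** *For i.i.d. $P_0$ inputs, $|U-U_n|\le Ce^{-cn}$ outside an event of probability $Ce^{-cn}$. For the inputs $(G_t,G_{t-1},\dots)$, the same holds outside an event of probability $CTe^{-cn}$.*

*Proof.* In both cases, given the older inputs, $g_0$ falls in an interval of length $h$ with probability at most $C\sqrt h$. To see this, discard the event $\chi\le\sqrt h$ and use the density of $Z$, noting that $s_t^2-w_t^2\ge\sigma^2$.

The tail $\sum_{k\ge n}\alpha_k|g_k|+(\sum_{k\ge n}\omega_kg_k^2)^{1/2}$ has mean at most $Ch^3$ for some $h=e^{-cn}$. In the second case the bound is $CTh^3$, by (7).

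Outside an event of the stated probability, the tail is therefore at most $h^2$, while $|g_0|$ and $|\sum\alpha_kg_k|$ exceed $h$. Truncation then leaves the sign form unchanged and moves the ratio form by at most $Ch$. ∎

We use Harris's inequality: two bounded nondecreasing functions of independent random variables have nonnegative covariance.

**Lemma 2 (Response and noise).** *Let $h_n(\delta)=\mathbb E_\delta U_n$. There is $\kappa>0$ such that, for all $n\ge1$ and $0<|\delta|<1$,*
$$
h_n(\delta)/\delta\ge c,\qquad |h_n(\delta)/\delta-\kappa|\le C(n|\delta|+e^{-cn}).
$$
*The autocovariances $\rho_k=\mathbb E_0[U(g_0,g_1,\dots)U(g_k,g_{k+1},\dots)]$ satisfy $0\le\rho_k\le Ce^{-ck}$. Hence $\tau^2:=\rho_0+2\sum_{k\ge1}\rho_k$ is finite and positive.*

*Proof.* Since $h_n$ is odd, let $\delta>0$. Compare the Gaussian densities at $(z,r)$ and $(-z,r)$. Given the magnitudes, the signs are independent with means $\tanh(\delta|g_k|/(1-\delta^2))$.

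Making every sign but the first fair can only lower the mean of $U_n$. So $h_n(\delta)\ge\mathbb E_\delta[\tanh(\delta|g_0|)\,I]$.

For large $M_1$, event (8) has probability bounded below uniformly in $\delta$. This follows from Markov's inequality and from $g_0\ge\chi\min\{\chi,Z\}$ on $\{Z\ge0\}$. Thus $h_n(\delta)\ge c\delta$.

Let $\Lambda$ be the likelihood ratio of the $nB$ Gaussian pairs at correlation $\delta$ against correlation $0$, and let $\Sigma=\sum_{k<n}g_k$. We have $\mathbb E_0\Lambda^2=(1-\delta^2)^{-nB}$, $\mathbb E_0\Lambda\Sigma=nB\delta$ and $\mathbb E_0\Sigma^2=nB$. For $nB\delta^2\le1/2$, it follows that
$$
\mathbb E_0(\Lambda-1-\delta\Sigma)^2=(1-\delta^2)^{-nB}-1-nB\delta^2\le Cn^2\delta^4 .
$$
With $\kappa_n=\mathbb E_0[U_n\Sigma]$, this gives $|h_n(\delta)-\kappa_n\delta|\le Cn\delta^2$. For larger $\delta$ the same bound is immediate from $|h_n|\le C$ and $|\kappa_n|\le C\sqrt n$. In particular $\kappa_n\ge c$.

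By Lemma 1,
$$
|\kappa_{n+1}-\kappa_n|=\Big|\mathbb E_0\Big[(U_{n+1}-U_n)\sum_{k\le n}g_k\Big]\Big|\le Ce^{-cn}.
$$
Put $\kappa=\lim\kappa_n$.

Finally, $U_k$ has mean zero and is independent of $(g_k,g_{k+1},\dots)$, so Lemma 1 gives $|\rho_k|\le Ce^{-ck}$. Given the magnitudes, both factors in $\rho_k$ have mean zero and are monotone in the signs. Harris's inequality gives $\rho_k\ge0$. Clearly $\rho_0>0$. ∎

## B. Freezing the Trajectory

**Lemma 3 (Change of measure).** *Fix a coordinate $j$ and a window of $n$ steps starting at $t_0$. Condition on $\mathcal F_{t_0}$. Let $w=w_{t_0}$ and $s=s_{t_0}$, and let $\Delta$ be the sum of the learning rates in the window. There is a law $Q$ for the run on the window with the following properties.*

*(a) Under $Q$, the signs of the $G_t$ are fair and independent given their magnitudes. Also $G_t=\tilde s_tg_t$, where the $g_t$ are i.i.d. with law $P_0$, $\tilde s_t\ge\sigma$, and $|\tilde s_{t+1}-\tilde s_t|\le C$.*

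*(b) For every scale-invariant function $\Phi$ of the $G_t$ in the window with $|\Phi|\le1$,*
$$
|\mathbb E\Phi-\mathbb E_Q\Phi|\le C\sqrt n\,(|w|+\mu\Delta),\qquad |\mathbb E_Q\Phi-\mathbb E_0\Phi|\le C\sqrt n\,\Delta .
$$

*(c) If $\Phi$ is also odd, then $|\mathbb E\Phi-\mathbb E_{w/s}\Phi|\le Cn\Delta(|w|+\mu)$.*

*Proof.* Put $\sigma'=\sigma/\sqrt2$, and split $\sigma\xi_t=\sigma'(\xi_t'+\xi_t'')$ into independent standard Gaussian parts. Define
$$
e_t=w_tz_t/\sigma'+\xi'_t,\qquad y_t=\sum_{i\ne j}w_{t,i}z_{t,i}+\sigma'\xi''_t,\qquad\text{so that }r_t=\sigma'e_t+y_t .
$$
View the run as a fixed function of the variables $z_t$, $e_t$, $(z_{t,i})_{i\neq j}$ and $\xi_t''$. Under the true law $\mathbb P$, the conditional mean of $e_t$ is $w_tz_t/\sigma'$. For a constant $v$, let $Q^v$ be the law in which this mean is $vz_t/\sigma'$ instead. Set $Q=Q^0$.

Under $Q$, the residuals and all other coordinates are independent of the whole sequence $(z_t)$. So the $z_t$ can be flipped one at a time without changing the law. Given the past, $r_t$ is $N(0,\tilde s_t^2I_B)$ with $\tilde s_t^2=\sigma^2+\sum_{i\ne j}w_{t,i}^2$. The increments of $\tilde s_t$ are bounded as in (7). This proves (a).

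The chain rule for relative entropy and (7) give
$$
\mathrm{KL}(\mathbb P\,\|\,Q^v)\le Cn\,(|w-v|+\mu\Delta)^2.\tag{9}
$$

Under $Q^v$, given the past and $(z_t,e_t)$, the vector $y_t$ is $N(0,\varsigma_t^2I_B)$. Here $\varsigma_t\ge\sigma'$ and $|\varsigma_t-\varsigma_{t_0}|\le C\Delta$. Let $\bar Q^v$ be the i.i.d. law of $(z_t,e_t,y_t)$ obtained by freezing $\varsigma_t$ at $\varsigma_{t_0}$. Centered Gaussians with standard deviations $\varsigma,\varsigma'\ge\sigma'$ have relative entropy at most $C(\varsigma-\varsigma')^2$. By the chain rule and convexity, as laws of $(z,e,y)$,
$$
\mathrm{KL}(Q^v\,\|\,\bar Q^v)\le Cn\Delta^2.\tag{10}
$$
The mean of $\Phi$ is $\mathbb E_0\Phi$ under $\bar Q^0$, and $\mathbb E_{w/s}\Phi$ under $\bar Q^w$. Pinsker's inequality with $v=0$ now proves (b).

For (c), replacing $\mathbb P$ by $Q^w$ costs $C\sqrt n\,\mu\Delta$, by (9). If $nw^2\ge c$, then (10) finishes the proof.

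Otherwise consider the density
$$
\Lambda=\frac{dQ^w}{dQ^0}=\frac{d\bar Q^w}{d\bar Q^0}=\prod_t\exp\Big(\frac{w\,z_t\cdot e_t}{\sigma'}-\frac{w^2|z_t|^2}{2\sigma'^2}\Big).
$$
Under both $Q^0$ and $\bar Q^0$, the second moment of $\Lambda-1$ is $(1-2w^2/\sigma'^2)^{-nB/2}-1\le Cnw^2$. An odd $\Phi$ has mean zero under both laws. So
$$
\mathbb E_{Q^w}\Phi-\mathbb E_{\bar Q^w}\Phi=\int\Phi\,(\Lambda-1)\,(dQ^0-d\bar Q^0).
$$
Factor the last difference as $(\sqrt{dQ^0}+\sqrt{d\bar Q^0})(\sqrt{dQ^0}-\sqrt{d\bar Q^0})$ and apply Cauchy–Schwarz. The squared Hellinger distance is at most the relative entropy (10). The integral is therefore at most $C\sqrt n|w|\cdot\sqrt n\Delta$ in absolute value. ∎

Set $K=\lceil\log^2T\rceil$ and $t^-=\max\{t-K,0\}$. Let $\Delta_t=\sum_{k=0}^{2K}\eta_{t-k}=\tilde O(1)$, with $\eta_t=0$ for $t<0$.

Define $\bar u_t=U_K(G_t,G_{t-1},\dots)$ for $t\ge K$, and $\bar u_t=u_t$ for $t<K$. By Lemma 1, $u_t-\bar u_t$ is negligible outside an event of negligible probability. Put $D_t=\mathbb E[\bar u_t\mid\mathcal F_{t^-}]$.

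**Lemma 4 (One step).** *For every schedule and coordinate, $D_t=\gamma_tw_t+\tilde O(\mu\Delta_t)$, with a random coefficient $\gamma_t=\tilde O(1)$. For $0\le k\le\min\{K,t\}$,*
$$
\mathbb E[\bar u_t\bar u_{t-k}]=\rho_{t,k}+\tilde O(\mathbb E|w_t|+\mu\Delta_t),\qquad0\le\rho_{t,k}\le C,\qquad\rho_{t,0}\ge c .
$$
*For $t\ge2K$, moreover,*
$$
\gamma_t\ge\frac c{s_t}-\tilde O(\Delta_t),\qquad \gamma_t=\frac\kappa{s_t}+\tilde O(|w_t|+\Delta_t)+\mathrm{negl},\qquad\rho_{t,k}=\rho_k+\tilde O(\Delta_t)+\mathrm{negl}.\tag{11}
$$

*Proof.* Apply Lemma 3 on the window $[t^-,t]$. For $t<2K$, parts (a) and (b) give $D_t=\tilde O(|w_{t^-}|+\mu\Delta_t)$. For $t\ge2K$, part (c) gives
$$
D_t=h_K(w_{t^-}/s_{t^-})+\tilde O(\Delta_t|w_{t^-}|)+\tilde O(\mu\Delta_t).
$$
Collect the terms proportional to $w_{t^-}$ into $\gamma_tw_{t^-}$, and bound $\gamma_t$ by Lemma 2. Then use (7) and $s_t\ge\sigma$ to replace $w_{t^-},s_{t^-}$ by $w_t,s_t$.

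For the products, use the window $[\max\{t-2K,0\},t]$. Let $\rho_{t,k}$ be $\mathbb E_Q[\bar u_t\bar u_{t-k}]$ averaged over the past. Lemma 3(b) and Lemma 1 give both approximations. Lemma 3(a) and Harris's inequality give $\rho_{t,k}\ge0$.

Finally, $\mathbb E_Q\bar u_t^2\ge c\,\mathbb E_QI^2$ by Cauchy–Schwarz. By Lemma 3(a), $|G_{t-k}|/\tilde s_t\le(1+Ck)|g_{t-k}|$. Hence the inputs divided by $\tilde s_t$ satisfy (8) with probability bounded below, and $\rho_{t,0}\ge c$. ∎

## C. Compactness and the Lower Bound (Theorem 1(i)–(ii))

Write $m_t=\mathbb Ew_t^2$, $S=S_0$, $S'=\max\{S,S_*\}$ and $V=\sum_t\eta_t^2$. Note that
$$
V\ge S^2/T,\qquad \sum_t\eta_t\Delta_t=\tilde O(V),\qquad T^{-(1-1/a)}=J/T=S_*^{1+b}/T .
$$

**The second-moment recursion.** Square the update and substitute $w_t=w_{t^-}-\mu\sum_{k=1}^K\eta_{t-k}u_{t-k}$ in the cross term:
$$
w_{t+1}^2=w_t^2-2\mu\eta_tw_{t^-}u_t+\mu^2\eta_t\Big(\eta_tu_t^2+2\sum_{k=1}^K\eta_{t-k}u_tu_{t-k}\Big).
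$$
Take expectations and apply Lemma 4. The errors are $\tilde O(\mu^2\eta_t\Delta_t(\mathbb E|w_t|+\mu))+\mathrm{negl}$. Since $\mu|w|\le\mu^{1/2}w^2+\mu^{3/2}$,
$$
m_{t+1}=m_t-2\mu\eta_t\mathbb E[\gamma_tw_t^2]+\mu^2N_t+\tilde O\big(\mu^{3/2}\eta_tm_t+\mu^{5/2}\eta_t\Delta_t\big)+\mathrm{negl},\tag{12}
$$
where
$$
N_t=\eta_t\Big(\rho_{t,0}\eta_t+2\sum_{k=1}^K\rho_{t,k}\eta_{t-k}\Big)\ge c\eta_t^2 .
$$

**A first bound on the schedule.** Suppose $L_T=O(J/T)$. Take $j\in[j_1,2j_1]$ with $j_1=\lceil(S'\log^CT)^{1/p}\rceil$ and $C$ large.

By (12), each step retains at least a fraction $1-\tilde O(\mu\eta_t)$ of $m_t$, and the product of these fractions is at least $1/2$. Since $\mu$ is polynomially small, $m_T\ge c\mu^2V-\mathrm{negl}$.

Summing over these $j$ gives $V(S')^{b-1}=\tilde O(S_*^{1+b}/T)$. Together with $V\ge S^2/T$, this forces
$$
S=\tilde O(S_*),\qquad V=\tilde O(S_*^2/T).\tag{13}
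$$
The hypotheses of parts (ii) and (iii) also imply (13), so we assume it from now on.

**Concentration.** By (7), we can fix $C_0>1$ so large that the coordinates $j>T^{C_0}$ contribute at most $1/T$ to $s_t^2$, on every trajectory and at every time.

Along each residue class modulo $K+1$, the variables $\bar u_t-D_t$ are bounded martingale differences. Azuma's inequality, Lemma 1 and a union bound give an event $\Omega$ whose complement has negligible probability, and on which
$$
\sum_{t\in\mathcal I}\eta_t(u_t-D_t)=\tilde O\Big(\big(\textstyle\sum_{t\in\mathcal I}\eta_t^2\big)^{1/2}\Big)\tag{14}
$$
for all $j\le T^{C_0}$ and all intervals $\mathcal I$. By (7), the complement of $\Omega$ contributes negligibly to every expectation below.

By summation by parts, we may insert arbitrary random weights in (14). The bound is then multiplied by their maximum modulus plus their total variation. We apply this when unrolling
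$$
w_{t+1}=(1-\mu\eta_t\gamma_t)w_t-\mu\eta_t(u_t-D_t)+\tilde O(\mu^2\eta_t\Delta_t).\tag{15}
$$

**Slow coordinates.** Fix any $C_1>0$. Call $j$ *slow* if $J/\log^{C_1}T\le j\le T^{C_0}$. For such $j$,
$$
\mu S'=\tilde O(1),\qquad X:=w_0^2+\mu^2V=\tilde O(1/T),\qquad X\ge cT^{-aC_0}.
$$
The *mass* of a set of times is the sum of its learning rates. Call $t$ *regular* if $t\ge2K$ and $\Delta_t\le\sqrt{\eta_*}$. The irregular times have mass at most
$$
2K\eta_{\max}+\sum_t\eta_t\Delta_t/\sqrt{\eta_*}=O(S_*T^{-\varepsilon}).
$$

By (11), $\gamma_t\ge-T^{-\varepsilon}$ at regular times. Hence $\sum_t\mu\eta_t\max\{-\gamma_t,0\}=o(1)$. The products arising from (15) are therefore bounded by $2$ and have total variation $\tilde O(1)$. It follows that $w_t^2=\tilde O(X)$ on $\Omega$, for all $t$.

Since $s_t\ge\sigma$, (11) now gives $\gamma_t\le\gamma+T^{-\varepsilon}$ at regular times on $\Omega$. Insert this in (12), and use $\gamma_t=\tilde O(1)$ at the other times. With $W_t=\prod_{t<t'<T}(1-2\gamma\mu\eta_{t'})$, we obtain
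$$
m_T\ge W_{-1}w_0^2+\mu^2\sum_tW_tN_t-T^{-\varepsilon}X.\tag{16}
$$

**Proof of (i).** Take $j\in[j_1,2j_1]$ with $j_1=\lceil C(S')^{1/p}\rceil$, where $C$ is so large that all $W_t\ge1/2$. These coordinates are slow, and (16) gives $m_T\ge c\mu^2V$.

Summing yields $V(S')^{b-1}\le CS_*^{1+b}/T$, this time without logarithms. As before, $S\le CS_*$ and $V\le CS_*^2/T$. The last inequality is the $L^2$ bound.

**Proof of (ii).** Fix $v>0$ and take $j=\lceil vJ\rceil$. Then $\mu S_*\to v^{-p}$ and $Tw_0^2\to v^{-a}$. Weak convergence gives $W_{\lfloor yT\rfloor}\to W(y):=e^{-2v^{-p}A(y)}$ uniformly.

Because $\rho_{t,k}\ge0$, deleting the irregular learning rates from $N_t$ only lowers it. The resulting profile $\zeta_T'$ still tends weakly to $\zeta$, since it is bounded in $L^2$ and $\|\zeta_T'-\zeta_T\|_1\to0$.

Put $\phi_T=\sqrt W\zeta_T'$ and $\phi=\sqrt W\zeta$, extended by zero to the line. Define
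$$
\langle\phi,\phi'\rangle_T=\sum_{k\in\mathbb Z}\rho_{|k|}\int\phi(y)\phi'(y-k/T)\,dy .
$$
By (11), the summability of $\rho_k$ and the uniform continuity of $W$,
$$
T\mu^2\sum_tW_tN_t\ge v^{-2p}\gamma^{-2}\langle\phi_T,\phi_T\rangle_T-o(1).
$$
The form is positive semidefinite because $\rho$ is an autocovariance. Also $\sum_k\rho_{|k|}\phi(\cdot-k/T)\to\tau^2\phi$ in $L^2$. Hence
$$
\langle\phi_T,\phi_T\rangle_T\ge2\langle\phi_T,\phi\rangle_T-\langle\phi,\phi\rangle_T\to\tau^2\|\phi\|_2^2 .
$$
Since $\nu=\tau^2/\gamma^2$, (16) gives $\liminf Tm_{T,\lceil vJ\rceil}\ge\psi(v)$, where
$$
\psi(v)=v^{-a}e^{-2v^{-p}A(0)}+\nu v^{-2p}\int_0^1\zeta^2e^{-2v^{-p}A(y)}dy .
$$

Now $T^{1-1/a}L_T=\frac12\int_0^\infty Tm_{T,\lceil vJ\rceil}\,dv$. For $m>1$,
$$
\int_0^\infty v^{-m}e^{-2Av^{-p}}dv=\frac1p\,\Gamma\Big(\frac{m-1}p\Big)(2A)^{-(m-1)/p}.
$$
Taking $m=a$ and $m=2p$ shows that $\frac12\int\psi=F(\zeta)$. Fatou's lemma completes the proof. ∎

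## D. The Upper Bound (Theorem 1(iii))

Now $S\asymp S_*$ and $\eta_t\le C\eta_*$, so every $t\ge2K$ is regular. Condition (3) gives
$$
T\mu^2\sum_t\eta_t^2e^{-c\mu S_t}\le C\min\{(\mu S_*)^{1-\theta},(\mu S_*)^2\}.\tag{17}
$$
For the first bound, use $S_t^\theta e^{-c\mu S_t/2}\le C\mu^{-\theta}$ and $\sum_t\eta_te^{-c\mu S_t/2}\le C/\mu$. For the second, use $V\le CS_*^2/T$.

**The residual settles at $\sigma$.** We show by induction that $s_t^2\le2s_0^2$ on $\Omega$. For $t\le2K$ this follows from (7).

Suppose it holds before time $t$. By (11), $\gamma_{t'}\ge c$ for $2K\le t'<t$ and every coordinate. Also $\mu\eta_{t'}\gamma_{t'}=o(1)$.

Fix $j\le T^{C_0}$. Cut $[2K,t)$, starting from the right, into blocks $i=0,1,\dots$ of mass between $1/\mu$ and $2/\mu$. The leftmost block may be lighter. On block $i$, the products arising from (15) are monotone and at most $e^{-ci}$.

Let $\hat\eta_i$ be the largest learning rate in block $i$ or in the $2K$ steps before it. Applying (14) block by block,
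$$
|w_t|\le e^{-c\mu(S_{2K}-S_t)}|w_{2K}|+\sum_ie^{-ci}\,\tilde O\Big(\sqrt{\mu\hat\eta_i\min\{1,\mu S_*\}}\Big).\tag{18}
$$
The last term of (15) is absorbed here, because on each block it contributes only the square of the displayed square root, up to logarithms.

Use $\hat\eta_i\le C\eta_*$ and $|w_{2K}-w_0|=\tilde O(\mu\eta_*)$. Squaring and summing over $j$ gives
$$
s_t^2\le\sigma^2+2\sum_jw_{0,j}^2e^{-c\mu_j(S_{2K}-S_t)}+\tilde O(\eta_*+J/T).\tag{19}
$$
The right side is below $2s_0^2$ because $\sigma>0$. This closes the induction.

Inequality (19) also shows that $s_t=\sigma+O(T^{-\varepsilon})$ on $\Omega$ once $S_{2K}-S_t\ge\sqrt{S_*}$. The earlier times have mass $O(\sqrt{S_*})$.

**Fast coordinates.** Take $t=T$ in (18). By (3), $\hat\eta_i\le C\eta_*((i+1)/(\mu S_*))^\theta$. Hence, on $\Omega$,
$$
w_T^2\le Ce^{-c\mu S_*}+\tilde O\big((\mu S_*)^{1-\theta}/T\big).
$$
The logarithmic factor here does not depend on $C_1$, and $p(1-\theta)<1$. For $C_1$ large, the sum over $j<J/\log^{C_1}T$ is therefore $o(J/T)$.

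**Slow coordinates.** By (11) and (19), $\gamma_t=\gamma+O(T^{-\varepsilon})$ on $\Omega$, outside a set of times of mass $O(\sqrt{S_*})$. So the derivation of (16) now gives an equality:
$$
m_T=W_{-1}w_0^2+\mu^2\sum_tW_t\,\eta_t\Big(\rho_0\eta_t+2\sum_{k=1}^K\rho_k\eta_{t-k}\Big)+O(T^{-\varepsilon}X).
$$
We replaced $\rho_{t,k}$ by $\rho_k$ using (11); the first $2K$ steps cost only $\tilde O(\mu^2V/T)$. The values of $X$ sum to $\tilde O(J/T)$ over slow $j$, so the errors total $o(J/T)$.

At $j=\lceil vJ\rceil$, $T$ times the main term tends to $\psi(v)$. This is the computation in Appendix C, where strong convergence now gives $\langle\phi_T,\phi_T\rangle_T\to\tau^2\|\phi\|_2^2$.

For domination, use $2\eta_t\eta_{t-k}\le\eta_t^2+\eta_{t-k}^2$, the bound $W_t\le2W_{t-k}$ for $k\le K$, and (17). They bound $T$ times the main term by
$$
C\min\{1,v^{-a}\}+C\min\{v^{-p(1-\theta)},v^{-2p}\}.
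$$
This is integrable because $a>1$ and $p(1-\theta)<1<2p$. The coordinates $j>T^{C_0}$ contribute at most $1/T=o(J/T)$. Dominated convergence completes the proof. ∎

## E. SGD

Gaussian fourth moments give the exact recursion
$$
m_{t+1}=\big[(1-\eta_t\lambda)^2+\eta_t^2\lambda^2/B\big]m_t+\eta_t^2\lambda^2\,\mathbb Es_t^2/B.\tag{20}
$$
When $\eta_t\lambda\le1/2$, the bracket lies between $1-2\eta_t\lambda$ and $1-\eta_t\lambda$.

**Theorem 1(i)–(ii).** For all large $j$, (20) gives (16) directly, with $\gamma=1$, $N_t=\sigma^2\eta_t^2/B$ and no error term. The proofs of (i) and (ii) then apply with $\rho_0=\sigma^2/B$ and $\rho_k=0$ for $k\ge1$.

**Theorem 1(iii).** Let $\hat\eta=\max_t\eta_t$, and suppose $\hat\eta\sum_j\lambda_j\le1/3$. Induction in (20) gives
$$
m_t\le w_0^2e^{-\lambda(S-S_t)}+2s_0^2\hat\eta\lambda,\qquad\mathbb Es_t^2\le2s_0^2.\tag{21}
$$
Under (3), $\hat\eta\to0$. So $\mathbb Es_t^2\to\sigma^2$ uniformly over the times with $S-S_t\ge\sqrt{S_*}$. Unrolling (20) then gives $Tm_{T,\lceil vJ\rceil}\to\psi(v)$. Bounds (17) and (21) supply the same domination as before.

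**Theorem 3(ii) for $a<q$.** Let $L_T^0\le L_T$ be the loss obtained by dropping the last term of (20). Suppose $S/T\to\bar A$. Putting $j=\lceil vT^{1/q}\rceil$ gives
$$
T^{(a-1)/q}L_T^0\to\frac12\int_0^\infty v^{-a}e^{-2\bar Av^{-q}}dv .
$$
This follows from dominated convergence if $\bar A>0$. If $\bar A=0$, it follows from Fatou's lemma, and the limit is infinite. The limit is strictly decreasing in $\bar A$.

Take the peak $\eta_{\max}$ and any fixed $\mathrm{cf}>0$, so that $\bar A=\eta_{\max}(1-\mathrm{cf}/2)$. Use (21), and (17) with $S_*=T$, $\eta_*=1$ and $\theta=1/2$. Since $a<q<2$,
$$
L_T-L_T^0=O(T^{1/q-1})=o(T^{-(a-1)/q}).
$$
The fixed fraction can be arbitrarily small, so an asymptotically optimal sequence must have $S/T\to\eta_{\max}$. But $S/T\le\eta_{\max}(1-\mathrm{cf}_T/2)+O(1/T)$. Hence $\mathrm{cf}_T\to0$. ∎
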